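# LINEAR-TIME SPECTRUM-BLIND SAMPLING AT ANY RATE ABOVE THE LANDAU RATE, WITH THE OPTIMAL SINGLE-SNAPSHOT NOISE EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse-graph-coded filter banks recover a multiband signal with unknown support in linear time, but they sample at more than twice the occupied bandwidth $f_L$. We remove the factor of two. For each fixed $\epsilon>0$ and sufficiently fine slicing of the spectrum, a random filter bank of rate at most $(1+\epsilon)f_L$ recovers any given multiband signal from noiseless samples, with high probability, using $O(f_L)$ arithmetic operations per unit time. The decoder also tolerates white Gaussian noise of known variance. If at most $K$ of the $N$ slices are occupied, with arbitrary positions and amplitudes, it decodes a single snapshot in $O(K)$ operations with noise gain $O((N/K)^\beta)$, for any fixed $\beta>\frac12\ln(1+1/\epsilon)$. As $N/K$ grows, no power-constrained filter bank of the same rate achieves an exponent below this threshold from a single snapshot, whatever its decoding complexity.

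*Index Terms*— Spectrum-blind sampling, Landau rate, superposition coding, noise gain.

## 1. INTRODUCTION

A signal whose spectrum occupies a known set of measure $f_L$ requires a sampling rate of at least $f_L$, the *Landau rate* [1]. If the set is unknown and one sampler must serve all sparse spectra, the requirement doubles [2].

Öçal, Li and Ramchandran [3] approached this *spectrum-blind* problem with sparse-graph codes. They cut the band $[0,f_{\max})$ into $N$ slices. Their Theorem 1 gives rate $1.23f_L$, $O(f_L)$ operations per unit time and failure probability $O(f_{\max}/(Nf_L))$, provided that an oracle identifies channels containing a single occupied slice. Removing the oracle doubles the rate, to $2.46f_L$ with regular graphs and $2(1+\epsilon)f_L$ with irregular ones. The underlying result recovers a $K$-sparse vector from $2(1+\epsilon)K$ measurements in $O(K)$ time [4]; see also [5]. The noisy versions in [4] use at least order $K\log(N/K)$ measurements and operations, and restrict the amplitudes.

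The guarantee in [3] holds for each signal over a random design, so the bound of [2] does not apply to it. Lower rates are known in other settings. Subspace methods approach the Landau rate for almost all signals by pooling many snapshots [6]. For signals with i.i.d. entries, noise-robust recovery is possible above the information dimension [7], and spatial coupling attains this with a known prior, in time at least linear in $N$ [8]. A recent converter first estimates the band positions and then retunes its front end [9].

These results leave two questions. Can the cost stay linear in $K$, uniformly in $N$, at rates close to the Landau rate? How much must such a sampler amplify noise? Tradeoffs between rate and noise have been studied for i.i.d. matrices [10]. For general matrices with $RK$ rows, the channel-capacity argument (cf. [11]) forces a noise gain of about $(N/K)^{1/(2R)}$.

We answer both questions. For every $R>1$, we construct a bank of at most $RK$ channels with an $O(K)$-time decoder. We also show that the best exponent of $N/K$ in the single-snapshot noise gain is

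$$\beta^*(R)=\frac12\ln\frac{R}{R-1},\tag{1}$$

and that the linear-time decoder approaches it. To our knowledge, both the achievability and the converse are new.

Several ingredients are borrowed. Unequal powers with successive decoding come from superposition codes [12, 13]. Reading an index from a ratio of measurements is the single-ton test of [3, 4, 5]. Removing residual errors in ever cheaper stages follows [14, 15]. The converse uses a maximal-volume choice of columns, as in [16].

### 1.1. Organization and Notation

Section 2 gives the model and explains where (1) comes from. Section 3 presents the design and proves the three theorems. Section 4 discusses their scope.

Bold letters denote vectors and matrices, $\mathbf c_k$ is column $k$ of $\mathbf C$, and $\|\cdot\|$ is the Euclidean norm. A vector is $K$-sparse if it has at most $K$ nonzero entries. We write $\mathcal{CN}$ for the circular complex Gaussian law.

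## 2. MAIN IDEA AND FORMULATION

As in [3], $\mathrm{BandLimited}(f_{\max},f_L)$ consists of the finite-energy signals whose spectrum lies in finitely many subintervals of $[0,f_{\max})$ of total length $f_L$. Put $B=f_{\max}/N$ and write $x(t)=\sum_{k=0}^{N-1}x_k(t)e^{j2\pi kBt}$, with each $x_k$ bandlimited to $[0,B)$. Slice $k$ is *occupied* if $x_k\not\equiv0$.

### 2.1. Sampling Framework and Design Objective

The bank has $M$ filters, and filter $i$ has constant response $c_{i,k}$ on slice $k$. The outputs are sampled at times $t_0+n/B$, so the total rate is $f_s=MB$. With $x_k[n]=e^{j2\pi kBt_0}x_k(t_0+n/B)$, *snapshot* $n$ is

$$\mathbf y[n]=\mathbf C\mathbf x[n]+\mathbf w[n].$$

The noise is $\mathcal{CN}(0,\eta^2\mathbf I)$ and independent of the design. The vectors $\mathbf x[n]$ determine $x(t)$, and reconstruction means listing their nonzero entries.

Arithmetic operations, comparisons, rounding to an index and table look-ups have unit cost. The tables describing the design are prepared in advance.

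**Definition 1** (Noise gain). *A design for $(N,K)$ is a random matrix $\mathbf C$ with $\mathbb E\|\mathbf c_k\|^2\le1$ for all $k$, together with a decoder. The decoder knows $\eta$ and the random choices in the design. Given $\mathbf y=\mathbf{Cx}+\mathbf w$, it returns $\widehat{\mathbf x}$ or declares failure. The design has failure probability $p$ and noise gain $\kappa$ if, for every $K$-sparse $\mathbf x\in\mathbb C^N$ and every $\eta\ge0$,*

$$\Pr(\text{failure})\le p,\qquad \mathbb E\big[\|\widehat{\mathbf x}-\mathbf x\|^2\,1\{\text{no failure}\}\big]\le\kappa^2K\eta^2 .$$

For $\eta=0$, this means exact recovery with probability at least $1-p$.

### 2.2. The Design Idea Through an Example

Suppose that each of two groups of $b$ slices has one occupied slice. Call the positions $z_1,z_2\in\{0,\dots,b-1\}$ and the amplitudes $a_1,a_2$, and assume $|a_2|\le|a_1|$. Two single-ton tests would use four channels. Take instead $Q>2b$ and the three channels

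$$y_1=a_1,\qquad y_2=\frac{z_1}{b}a_1+\frac{a_2}{Q},\qquad y_3=\frac{z_2}{b}\,\frac{a_2}{Q}.$$

Rounding $by_2/y_1$ gives $z_1$. Subtraction then gives $a_2$, and $y_3$ gives $z_2$. Because a position is discrete, the channel that carries it can be reused by a weaker slice.

Now consider $K$ slices received with decreasing strengths. The $i$th strongest can spread its position over the $M-i$ dimensions not yet taken by amplitudes. If the next slice is weaker by a factor $Q_i$, each complex dimension distinguishes about $Q_i^2$ values. Distinguishing $N/K$ positions therefore needs $Q_i\approx(N/K)^{1/(2(M-i))}$. The total attenuation is $\prod_iQ_i\approx(N/K)^{\beta^*(M/K)}$.

This count is only a heuristic. A proof must handle amplitudes that upset the intended order, and it must keep the work per slice bounded.

## 3. LAYERED FILTER BANK DESIGN

We first treat a *cell*, a set of arbitrarily many slices of which boundedly many are occupied. We then combine cells and repair the few that fail.

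### 3.1. Filter Bank Response of One Cell

Fix $R>1$ and $\beta>\beta^*(R)$. Choose $R'\in(1,R)$ close to $R$, and then an integer $d$ so large that

$$m:=\Big\lceil(d+1)\ln\frac{R'}{R'-1}\Big\rceil\le2\beta d .$$

**Definition 2** (Layered ensemble). *Given integers $\lambda,\nu$ and a number $Q>1$, put $M_0=\lfloor R\lambda\rfloor$, $F=\lambda^{64}$ and $b=\lceil\nu^{1/(2d)}\rceil$. Give the $\nu$ slices distinct labels $(z_1(k),\dots,z_d(k))$, where each digit has real and imaginary parts in $\{0,\dots,b-1\}$. View $\mathbb C^{F(d+1)}$ as $F$ bins of $d+1$ coordinates. Each slice independently draws a uniform bin $h(k)$ and an independent integer layer $\theta_k\ge0$ with*

$$\Pr(\theta_k<i)=\min\big\{1,\;R'\big(1-(d/(d+1))^i\big)\big\},\qquad i=0,1,\dots$$

*Let $\mathbf p_k$ equal $(1,z_1(k)/b,\dots,z_d(k)/b)$ in bin $h(k)$ and zero elsewhere. Column $k$ of the matrix $\mathbf A$ is $Q^{-\theta_k}\mathbf G\mathbf p_k$, where $\mathbf G$ is an independent $M_0\times F(d+1)$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries.*

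We have $\theta_k\le m-1$ and $\|\mathbf p_k\|^2\le2d+1$. The layer distribution is chosen so that, for every integer $i$,

$$\Pr(\theta_k<i)+(d+1)\Pr(\theta_k=i)\le R'.\tag{2}$$

Since (2) holds for every $i$, it is unaffected by the shifts that unequal amplitudes introduce.

**Lemma 1.** *For every sufficiently large $\lambda$ there is a constant $c\ge1$ with the following property. For every $\nu$, there are a value of $Q$ and a decoder that uses at most $c$ operations and outputs a $\lambda$-sparse vector. For each $\lambda$-sparse $\mathbf x\in\mathbb C^\nu$, with probability at least $1-\lambda^{-61}$, given $\mathbf y=\mathbf{Ax}+\mathbf w$ and any bound $\zeta\ge\|\mathbf w\|$, its output satisfies*

$$\|\widehat{\mathbf x}-\mathbf x\|\le c\,\nu^\beta\zeta .$$

*Proof.* Let $S=\mathrm{supp}(\mathbf x)$, $v_k=Q^{-\theta_k}x_k$ and $\mathbf v=\sum_kv_k\mathbf p_k$, so that $\mathbf y=\mathbf{Gv}+\mathbf w$. For a set $\Gamma$ of slices and a set $W$ of bins, let $\mathcal V(\Gamma,W)$ be spanned by the $\mathbf p_k$ with $k\in\Gamma$ and by all coordinates of the bins in $W$. Call $(\Gamma,W)$ *admissible* if $|\Gamma|+(d+1)|W|<M_0$. We use three events.

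**(E1)** The map $h$ is injective on $S$. This fails with probability at most $\lambda^2/F=\lambda^{-62}$.

**(E2)** For every $k\in S$,

$$\#\{k'\in S:|v_{k'}|>|v_k|\}+(d+1)\,\#\{k'\in S:|v_k|/Q<|v_{k'}|\le|v_k|\}<M_0 .$$

To bound its failure probability, condition on $\theta_k$. For each $k'\ne k$ in $S$, exactly one integer $i$ puts $Q^{-i}|x_{k'}|$ in $(|v_k|/Q,|v_k|]$. The contribution of $k'$ is then $1\{\theta_{k'}<i\}+(d+1)1\{\theta_{k'}=i\}$. These contributions are independent, lie in $[0,d+1]$, and have mean at most $R'<R$ by (2). Slice $k$ itself contributes $d+1$. By Hoeffding's inequality [17], (E2) fails with probability at most $\lambda e^{-\Omega(\lambda)}$, uniformly in $Q$ and $\mathbf x$.

**(E3)** We have $\|\mathbf G\|\le c_1$. Moreover, $\|\mathbf{Gq}\|\ge\|\mathbf q\|/c_1$ for all $\mathbf q\in\mathbb C\mathbf v+\mathcal V(\Gamma,W)$ and all admissible pairs with $\Gamma\subseteq S$.

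There are at most $2^{\lambda+F}$ such subspaces. They are independent of $\mathbf G$ and have dimension at most $M_0$. By unitary invariance, the least singular value of $\mathbf G$ on each nonzero one is almost surely positive, with a law depending only on the dimension. Hence some $c_1\ge1$, independent of $\nu$, $Q$ and $\mathbf x$, makes (E3) fail with probability at most $\lambda^{-62}$.

Assume all three events, which for large $\lambda$ have joint probability at least $1-\lambda^{-61}$. Set

$$c_2=c_1\sqrt{\lambda(2d+1)},\qquad Q=20c_1(c_2+2)b .$$

By (E3), for every admissible pair with $\Gamma\subseteq S$,

$$\|\widehat{\mathbf v}-\mathbf v\|\le c_1\big(\|\mathbf y-\mathbf G\widehat{\mathbf v}\|+\zeta\big)\qquad\text{for all }\widehat{\mathbf v}\in\mathcal V(\Gamma,W).\tag{3}$$

The decoder starts from $\Gamma=\emptyset$ and repeats three steps.

- **Stopping test.** Fit $\mathbf y$ by $\mathbf G\sum_{k\in\Gamma}\widehat v_k\mathbf p_k$ using least squares. If the residual norm is at most $(c_2Q+1)\zeta$, output $\widehat x_k=Q^{\theta_k}\widehat v_k$ on $\Gamma$ and zero elsewhere.
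- **Fit.** Otherwise, minimize $\|\mathbf y-\mathbf G\widehat{\mathbf v}\|$ over $\widehat{\mathbf v}\in\mathcal V(\Gamma,W)$ and all $W$ for which $(\Gamma,W)$ is admissible.
- **Rounding.** Among the bins outside $h(\Gamma)$, take the one whose fitted coordinates $(q_0,\dots,q_d)$ have the largest $|q_0|$. Round each $bq_i/q_0$ to a digit, and add the slice with that label to $\Gamma$.

If a step is undefined, or more than $\lambda$ additions are attempted, the decoder outputs zero. Its cost is bounded independently of $\nu$.

Let $a=\max_{k\in S\setminus\Gamma}|v_k|$, with $a=0$ if $\Gamma=S$. We show by induction that $\Gamma\subseteq S$ and that $|v_k|\ge0.9a$ for all $k\in\Gamma$.

The residual in the stopping test is at most $c_2a+\zeta$. So if the decoder continues, then $a>Q\zeta$. Let $W^*$ be the set of bins of those $k\in S\setminus\Gamma$ with $|v_k|>a/Q$. Apply (E2) to a slice attaining $a$. Every member of $\Gamma$ is counted there at least once, so $(\Gamma,W^*)$ is admissible. This pair achieves a residual of at most $c_2a/Q+\zeta$. By (3), the minimizer therefore satisfies

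$$\|\widehat{\mathbf v}-\mathbf v\|\le c_1(c_2+2)\,a/Q=a/(20b).$$

It follows that the chosen bin has $|q_0|\ge0.95a$ and contains a slice $k\in S\setminus\Gamma$ with $|v_k|\ge0.9a$. Moreover,

$$\Big|\frac{bq_i}{q_0}-z_i(k)\Big|\le\frac{(1+\sqrt2)\,b\cdot a/(20b)}{0.95a}<\frac12 .$$

Thus the rounding finds $k$. Since $a$ cannot increase, the induction continues.

The decoder stops at the latest when $\Gamma=S$. When it stops, (3) gives $\|\widehat{\mathbf v}-\mathbf v\|\le c_1(c_2Q+2)\zeta$. Reading the first coordinate of each bin gives $\|\widehat{\mathbf x}-\mathbf x\|\le Q^{m-1}\|\widehat{\mathbf v}-\mathbf v\|$. This is at most a constant times $b^m\zeta$, and $b^m\le2^m\nu^\beta$. ∎

### 3.2. Blind Reconstruction of a Snapshot

A small constant fraction of the cells will fail. We add levels of repair channels, which the decoder reads only where a failure has occurred.

Given $R>1$ and $\beta>\beta^*(R)$, choose $R_1>1$, $\sigma\in(0,1)$ and $\beta_1$ with

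$$(1+\sigma)R_1<R,\qquad \beta^*(R_1)<\beta_1<\beta .$$

Let $\Lambda_0$ be a sufficiently large integer, depending only on these choices, with $2/\Lambda_0\le\beta-\beta_1$. Put $\lambda=\lceil(1+\sigma)\Lambda_0\rceil$, $r=\lceil N/K\rceil$ and $\Lambda_t=\Lambda_{t-1}^5$. We use all levels $t\ge0$ with $\Lambda_t\le K$.

**Definition 3** (Nested ensemble). *Add vacant slices to reach a total of $r\Lambda_0\lceil K/\Lambda_0\rceil$, and partition them uniformly at random into level-0 cells of $r\Lambda_0$ slices. For $t\ge1$, write $L=\Lambda_{t-1}$ and group the cells of level $t-1$ consecutively, $L^4$ at a time, as the children of level-$t$ cells. The last group may be smaller. The cells receive the following channels, all drawn independently.*

- *A level-0 cell has the matrix of Lemma 1, with parameters $R_1,\beta_1,\lambda$ and $\nu=r\Lambda_0$.*
- *A cell of level $t\ge1$ has $L$ repair tables, each hashing its slices independently and uniformly into $100L^2$ bins. Its slices are labelled by $L$ digits in base $b_t=\lceil(r\Lambda_t)^{1/L}\rceil$. Each bin has $L+1$ channels: the sum of its entries and, for each digit position, the sum weighted by that digit divided by $b_t$.*
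- *Every cell has 31 test channels with i.i.d. $\mathcal{CN}(0,1)$ coefficients on its slices.*

*Finally, all responses at level $t\ge0$ are divided by $\Lambda_t$.*

**Theorem 1.** *Let $R>1$ and $\beta>\beta^*(R)$. There are constants $c$ and $K_0$, depending only on $R$ and $\beta$, such that for all $N\ge K\ge K_0$ the nested ensemble gives a design with at most $RK$ channels, at most $cK$ decoding operations, failure probability $K^{-5}$ and noise gain $c(N/K)^\beta$.*

*Proof.* **Channels and power.** Level $t$ has $\lceil K/\Lambda_t\rceil\le2K/\Lambda_t$ cells. A cell of level $t\ge1$ has $O(L^4)$ channels, so that level has $O(K/L)$. The total is

$$(1+\sigma)R_1K+O(K/\Lambda_0)+O(\Lambda_0),$$

which is at most $RK$ when $\Lambda_0$ and then $K_0$ are large. Level $t$ contributes $O(1/\Lambda_t)$ to $\mathbb E\|\mathbf c_k\|^2$, so the power constraint holds. The decoder undoes the scaling, after which the noise at level $t$ has standard deviation $\Lambda_t\eta$.

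**Decoder.** With $c_0$ the constant of Lemma 1, define thresholds

$$\tau_0=c_0\Lambda_0^4(r\Lambda_0)^{\beta_1}\eta,\qquad \tau_t=\Lambda_t^4\,r^{1/\Lambda_{t-1}}\,\tau_{t-1}.$$

They satisfy

$$\Lambda_t^2\eta\le\tau_t\le\Lambda_t^5\,r^{2/\Lambda_0}\tau_0.\tag{4}$$

A candidate estimate for a level-$t$ cell *passes* if its residuals in all 31 test channels have modulus at most $\tau_t$. The cells are processed from level 0 upward.

- A level-0 cell gets one candidate from Lemma 1, with $\zeta=\Lambda_0^3\eta$.
- A higher cell with no failed child keeps its children's estimates and does nothing else.
- A cell with a failed child is *active*. Let $\mathbf x^0$ consist of the estimates of its other children, with zeros on the failed ones. Subtract the contribution of $\mathbf x^0$ from the repair channels. In a bin with values $(y_0,\dots,y_L)$, round each $b_ty_i/y_0$ to a digit and assign the value $y_0$ to the resulting slice. Skip the bin if this is undefined. Adding the assignments of one table to $\mathbf x^0$ gives a candidate, so there are $L$ candidates.

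A cell with candidates adopts the first that passes, and *fails* if none does. The decoder declares failure if a top-level cell fails or if it exceeds $cK$ operations. We first analyze it without the operation limit.

A level-0 estimate has at most $2\Lambda_0$ nonzero entries, and an active cell adds at most $100L^2$. Hence every level-$t$ estimate has at most $3\Lambda_t$ nonzero entries, and an active cell costs $O(L^7)$ operations.

**The test.** A cell's candidates are independent of its test coefficients and test noise. Given a candidate with error norm $E$, the residuals are i.i.d. $\mathcal{CN}(0,E^2+\Lambda_t^2\eta^2)$. Therefore

$$\Pr(\text{pass})\le\min\{1,(\tau_t/E)^{62}\}\quad\text{if }E>0,\tag{5}$$

$$\Pr(\text{not pass})\le31e^{-\Lambda_t^2/2}\quad\text{if }E\le\tau_t/\Lambda_t.\tag{6}$$

Both bounds also hold when $\eta=0$.

**Failure of one cell.** Condition on the partition. The *load* of a cell is the number of nonzero entries of $\mathbf x$ in it. By Lemma 1, a Gaussian tail bound and (6), a level-0 cell with load at most $\lambda$ fails with probability at most $\frac12\Lambda_0^{-60}$.

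Consider an active cell of level $t$, and write $\Lambda=\Lambda_t=L^5$. Call it *repairable* if at most five of its children fail and every child has load at most $2L$. In that case the restriction $\mathbf f$ of $\mathbf x$ to the failed children is $10L$-sparse. We exclude three events.

1. A candidate with error above $\Lambda\tau_{t-1}$ passes in a proper descendant. These descendants have at most $\Lambda$ candidates in all, so (5) bounds the probability by $\Lambda^{-61}$.
2. Some repair channel has noise of modulus above $\Lambda^2\eta$. The probability is at most $\Lambda e^{-\Lambda^2}$.
3. The cell is repairable, but no table is injective on $\mathrm{supp}(\mathbf f)$. The tables are independent of $\mathbf f$, and each has a collision with probability at most $1/2$. The probability is therefore at most $2^{-L}$.

Suppose that the cell is repairable and none of these events occurs. A child that did not fail is partitioned into cells whose estimates passed their tests. So, on the present cell, $\mathbf e=\mathbf x-\mathbf x^0-\mathbf f$ has at most $5\Lambda$ nonzero entries, each of modulus at most $\Lambda\tau_{t-1}$. After subtraction, every repair channel thus equals its response to $\mathbf f$ up to an error of at most $\xi=6\Lambda^2\tau_{t-1}$.

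Take an injective table and a bin whose entry of $\mathbf f$ is $a$, possibly zero. If $|a|>5b_t\xi$, each ratio is within $2b_t\xi/(|a|-\xi)<1/2$ of the true digit, and the bin contributes an error of at most $\xi$. Otherwise it contributes at most $2|a|+\xi\le11b_t\xi$. Since $\|\mathbf e\|\le\xi$ and $b_t\le3r^{1/L}$, this table's candidate has error at most

$$\xi+1100L^2b_t\xi\le\Lambda^3r^{1/L}\tau_{t-1}=\tau_t/\Lambda .$$

With (6), the probability that the cell is repairable and yet fails is at most $\frac12\Lambda^{-60}$.

**Averaging over the partition.** Given the partition, disjoint cells behave independently. So the conditional failure probability of a cell $U$ is at most $\phi_U$, where

$$\phi_U=\tfrac12\Lambda_0^{-60}+1\{\mathrm{load}(U)>\lambda\}$$

at level 0, and at level $t\ge1$

$$\phi_U=\tfrac12\Lambda_t^{-60}+\sum_{U'}1\{\mathrm{load}(U')>2L\}+\sum_{\{U_1,\dots,U_6\}}\ \prod_{i=1}^6\phi_{U_i}.$$

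The sums run over the children of $U$ and over sets of six children. Each $\phi_U$ is a nondecreasing function of the level-0 loads inside $U$.

These loads are multivariate hypergeometric, and we use two standard facts about them. First, the load of any cell obeys the Chernoff bounds for a binomial variable with the same mean [17]. At level $t$ that mean is at most $\Lambda_t$. Second, the loads are negatively associated: $\mathbb E\prod_i g_i\le\prod_i\mathbb Eg_i$ for nonnegative nondecreasing functions $g_i$ of disjoint sets of loads [18].

It follows by induction that $\mathbb E\phi_U\le\Lambda_t^{-60}$. At level 0, the overload probability is at most $e^{-\sigma^2\Lambda_0/3}$. At level $t\ge1$,

$$\mathbb E\phi_U\le\tfrac12L^{-300}+L^4e^{-L/3}+(L^4\cdot L^{-60})^6\le L^{-300}.$$

The top level has $\Lambda_t>K^{1/5}$, so the probability that some top-level cell fails is at most $2K^{-11}$.

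**Operation count.** Conditional independence and negative association also show that any $s$ given cells of level $t\ge1$ are all active with probability at most $L^{-56s}$. Take $s=\lceil K/L^8\rceil$. The probability that at least $s$ cells of this level are active is at most

$$\Big(\frac{2eK}{L^5s}\Big)^sL^{-56s}\le L^{-52s}.$$

This is at most $K^{-52/9}$ if $L\ge K^{1/9}$, and at most $2^{-K^{1/9}}$ otherwise. If fewer than $s$ cells are active, they cost $O(K/L)$ operations together. Level 0 and the inactive cells cost $O(K)$, and there are $O(\log\log K)$ levels. Thus, for suitable $c$ and $K_0$, the total probability of declaring failure is at most $K^{-5}$.

**Noise gain.** If no top-level cell fails, the output is assembled from passed candidates on disjoint cells. By (5), each candidate has conditional expectation $\mathbb E[E^2\,1\{\text{pass}\}]\le\tau_t^2$. A cell of level $t\ge1$ has $L$ candidates with probability at most $L^{-56}$, and none otherwise. Using (4),

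$$\mathbb E\big[\|\widehat{\mathbf x}-\mathbf x\|^2\,1\{\text{no failure}\}\big]\le\frac{2K}{\Lambda_0}\tau_0^2+2K\sum_{t\ge1}\Lambda_{t-1}^{-60}\tau_t^2\le K\,r^{4/\Lambda_0}\tau_0^2 .$$

Since $r\le2N/K$ and $\beta_1+2/\Lambda_0\le\beta$, this is at most $c^2(N/K)^{2\beta}K\eta^2$. ∎

### 3.3. Blind Reconstruction of the Whole Signal

Perfect reconstruction involves infinitely many snapshots, so a union bound over Theorem 1 does not suffice. We randomize the sampling phase instead.

**Theorem 2.** *Let $\epsilon>0$ and $\beta>\frac12\ln(1+1/\epsilon)$. There are positive constants $\gamma,c,K_1$, depending only on $\epsilon$ and $\beta$, with the following property. Whenever $Nf_L/f_{\max}\ge K_1$, there is a random filter bank with a random sampling phase and rate $f_s\le(1+\epsilon)f_L$ such that, for each $x\in\mathrm{BandLimited}(f_{\max},f_L)$ with at most $\gamma Nf_L/f_{\max}$ spectral intervals:*

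*(i) Without noise, $x(t)$ is reconstructed perfectly, with no oracle and at most $cf_L$ operations per unit time, except with probability $c\,(f_{\max}/(Nf_L))^5$.*

*(ii) With noise, each snapshot can be decoded by itself at the same cost, with that failure probability per snapshot and noise gain $c\,(f_{\max}/f_L)^\beta$.*

Every signal in the class meets the condition on intervals once $N$ is large enough.

*Proof.* Choose $\gamma$ so small that $R=(1+\epsilon)/(1+2\gamma)$ satisfies $R>1$ and $\beta^*(R)<\beta$. An interval of length $l$ meets at most $l/B+2$ slices. Hence the set $S$ of occupied slices has size at most

$$K=\min\{N,\lfloor(1+2\gamma)Nf_L/f_{\max}\rfloor\}.$$

The design of Theorem 1 has $f_s\le RKB\le(1+\epsilon)f_L$ and costs $O(KB)=O(f_L)$ per unit time. This proves (ii).

For (i), draw $t_0$ uniformly from $[0,1/B)$, independently of $\mathbf C$. Each nonzero $x_k$ is entire and has countably many zeros, so $\mathrm{supp}(\mathbf x[0])=S$ almost surely. By Theorem 1, snapshot 0 reveals $S$ except with probability $K^{-5}$.

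Decode all other snapshots using $S$, with loads now counting occupied slices. A level-0 cell succeeds if its load is at most $\lambda$ and its occupied columns are linearly independent. It then solves a linear system of bounded size. Events (E1) and (E3) imply this independence. An active cell succeeds if it is repairable and some table is injective on the occupied slices of its failed children. It then reads their values from that table's bin sums after subtraction.

Which cells fail or become active now depends only on $S$ and the design, and not on $n$. The same functions $\phi_U$ bound the conditional failure probabilities. So the estimates in the proof of Theorem 1 give one event, of probability at least $1-K^{-5}$, on which every snapshot is recovered exactly in $O(K)$ operations. ∎

### 3.4. Optimality of the Noise Exponent

**Theorem 3.** *Let $R>1$ and $0<\beta<\beta^*(R)$. There are $\delta>0$ and $r_0$, depending only on $R$ and $\beta$, such that the following holds whenever $N/K\ge r_0$. Every design for $(N,K)$ with at most $RK$ channels and failure probability at most $\delta$ has noise gain $\kappa\ge(N/K)^\beta$, whatever its decoding complexity.*

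*Proof.* Choose $\delta\in(0,1/5)$ with $-\ln(1-(1-5\delta)/R)>2\beta$. By adding zero rows, assume $K\le M\le RK$. Put

$$\eta=1,\qquad r=\lfloor N/K\rfloor,\qquad \ell=\ln r,\qquad P=\max\{1,2\kappa^2/\delta^2\}.$$

Take $K$ disjoint groups of $r$ slices. Let $S$ contain one independent uniform slice from each group, with i.i.d. $\mathcal{CN}(0,P)$ amplitudes. All entropies and mutual informations are conditioned on the design.

**The support must be learned.** In each group, guess the position of the largest entry of $\widehat{\mathbf x}$. If the true amplitude is $a$, a wrong guess implies a squared error of at least $|a|^2/2$ in that group. Also, $\Pr(|a|^2<\delta P)\le\delta$. By Markov's inequality, the probability of a decoding failure or a wrong guess, averaged over the groups, is at most $2\delta+2\kappa^2/(\delta P)\le3\delta$. Fano's inequality in each group gives

$$I(S;\mathbf y)\ge K\big((1-3\delta)\ell-1\big).\tag{7}$$

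**An upper bound at every scale.** For $u\ge0$ and $\Gamma\subseteq S$, define

$$\boldsymbol\Sigma_\Gamma(u)=e^u\mathbf I+P\sum_{k\in\Gamma}\mathbf c_k\mathbf c_k^*,\qquad \Psi(u)=\mathbb E\ln\frac{\det\boldsymbol\Sigma_S(u)}{\det\boldsymbol\Sigma_S(0)} .$$

Then $\Psi(0)=0$ and $\Psi'(u)=\mathbb E[e^u\operatorname{tr}\boldsymbol\Sigma_S(u)^{-1}]\in[0,M]$.

Let $\Gamma\subseteq S$ be any function of $S$ and the design, and put $s_k=P\,\mathbf c_k^*\boldsymbol\Sigma_\Gamma(u)^{-1}\mathbf c_k$. Given $S$, the law of $\mathbf y$ is $\mathcal{CN}(0,\boldsymbol\Sigma_S(0))$. Its divergence from $\mathcal{CN}(0,\boldsymbol\Sigma_\Gamma(u))$ equals

$$\ln\frac{\det\boldsymbol\Sigma_\Gamma(u)}{\det\boldsymbol\Sigma_S(0)}+\operatorname{tr}\boldsymbol\Sigma_\Gamma(u)^{-1}+\sum_{k\in S}s_k-M .$$

The mean of this divergence is an upper bound on $I(S;\mathbf y\mid\Gamma)$. Since $\mathbf I\preceq\boldsymbol\Sigma_\Gamma(u)\preceq\boldsymbol\Sigma_S(u)$,

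$$I(S;\mathbf y)\le H(\Gamma)+\Psi(u)+\mathbb E\sum_{k\in S}s_k.\tag{8}$$

Now choose $\Gamma\subseteq S$ to maximize $\delta^{|\Gamma|}\det\boldsymbol\Sigma_\Gamma(u)$. Adding $k\in S\setminus\Gamma$ multiplies this quantity by $\delta(1+s_k)$, so $s_k\le1/\delta$. Removing $k\in\Gamma$ multiplies it by $(1-s_k)/\delta$, so $1-\delta\le s_k\le1$. Consequently,

$$(1-\delta)|\Gamma|\le\sum_{k\in\Gamma}s_k=M-e^u\operatorname{tr}\boldsymbol\Sigma_\Gamma(u)^{-1}\le M-e^u\operatorname{tr}\boldsymbol\Sigma_S(u)^{-1}.$$

The set $\Gamma$ is specified by a subset of the groups and one position in each, so $H(\Gamma)\le K+\ell\,\mathbb E|\Gamma|$. Put $\ell'=\ell/(1-\delta)$ and $I_0=K((1-3\delta)\ell-3/\delta)$. Then (7) and (8) give

$$I_0\le\Psi(u)+\ell'\big(M-\Psi'(u)\big)\qquad\text{for all }u\ge0.\tag{9}$$

Next apply (8) with $\Gamma=\emptyset$ and $u=\ln P$. Here $s_k=\|\mathbf c_k\|^2$, so (7) and the power constraint give

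$$I_0\le\Psi(\ln P).\tag{10}$$

**Integration.** Let $D=M\ell'-I_0>0$. Inequality (9) says that $\ell'\Psi'\le\Psi+D$, whence $\Psi(u)+D\le De^{u/\ell'}$. With (10), this yields $M\ell'\le DP^{1/\ell'}$. If $\ell\ge3/\delta^2$, then $I_0/(M\ell')\ge(1-5\delta)/R$, and therefore

$$\ln P\ge-\ell\,\ln\Big(1-\frac{1-5\delta}{R}\Big).$$

The coefficient of $\ell$ is strictly larger than $2\beta$. By the definition of $P$, we obtain $\kappa\ge(N/K)^\beta$ once $N/K$ is large enough. ∎

## 4. CLOSING REMARKS

Theorem 2 lowers the blind sampling rate of [3] from $2(1+\epsilon)f_L$ to $(1+\epsilon)f_L$. It uses the same front-end architecture and the same order of complexity, uniformly in $f_{\max}/f_L$. For $\epsilon<0.23$, the rate is below even the oracle-assisted rate in Theorem 1 of [3].

Theorems 1 and 3 determine the price in noise. For large $K$ and $N/K$, the threshold for single-snapshot noise gain $(N/K)^\beta$ is

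$$\frac MK=\frac1{1-e^{-2\beta}},$$

and every larger ratio is achievable in linear time.

The results have three limitations. First, the constants are very large, because each cell performs an exhaustive search whose size depends on $R$ and $\beta$; we make no claim about practical sizes. Second, the decoder knows the noise level, and the guarantees hold for each signal over a random design. Third, the converse concerns one snapshot with an arbitrary sparse support. It does not constrain decoders that pool snapshots or exploit the contiguity of bands.
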